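# Asymptotically Sharp Coupling Margins for Second-Order Graceful Safety Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much error in the input matrix a graceful safety controller can tolerate. Moon, Orosz and Fathy showed that a stiffening spring protects the failsafe layer of one constraint of relative degree 2 at every approach speed. We consider $n$ such constraints, each with its own unbounded input, when the input matrix is $I-E$ instead of $I$. The error $E$ is constant, and the drift and the remaining feedback terms grow at most linearly. For every choice of stiffening springs and gains, the margin for $E$ is $(1+o(1))\,\pi/(2\ln n)$ in the spectral norm. In the row-sum norm it is $\frac12+\frac{1+\ln n}{2n}+O(n^{-2}\ln^2 n)$. The upper bounds come from explicit couplings under which a solution bounces infinitely often in finite time, with unbounded speed and vanishing clearance. Replacing the springs by dampers with one shared stiffening gain raises both margins to the optimal value 1.

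**Keywords:** control barrier functions, graceful safety control, robustness margins, finite escape time

## 1 Introduction

This paper studies whether *graceful* safety survives when several safety constraints interact. A graceful controller, as developed by Moon, Orosz and Fathy [1], backs up a primary safe set with a secondary failsafe layer. At relative degree 2, it does so with a spring that becomes infinitely stiff at the catastrophic boundary. The failsafe guarantee then holds for every initial velocity, which an exponential control barrier function (CBF) with fixed gains cannot offer [2,3]. The analysis in [1] concerns one constraint and an exact model. In a larger system, the force that protects one constraint may disturb another, as when a braking vehicle shortens the gap behind it.

The literature treats input uncertainty in several ways. Buch, Liao and Seiler [4] build a known bound on the relative input error, smaller than 1, into a robust CBF. Lanza et al. [5] keep an output in a ball for any positive definite input matrix, symmetric or not, provided the initial derivatives lie in a prescribed domain. Menner and Lavretsky [6] compute gain and phase margins for each fixed pattern of active constraints. These results do not give the margin of a guarantee that must hold at all speeds.

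The main goal of this paper is to find that margin. For one constraint, or for symmetric errors, an energy argument shows that every error of norm below 1 is harmless. For general errors and $n$ constraints, under the assumptions of Section 2, we prove that the spectral and row-sum margins are

$$
\varepsilon_2=(1+o(1))\frac{\pi}{2\ln n},\qquad 
\varepsilon_\infty=\frac12+\frac{1+\ln n}{2n}+O\!\left(\frac{\ln^2 n}{n^2}\right).
\tag{1}
$$

Both formulas follow from explicit bounds that do not depend on the springs, the damping ratio or the baseline controller. Thus an arbitrarily small relative error defeats the design when there are enough constraints, and retuning cannot prevent this. A shared stiffening damper, in contrast, has margin 1 for every $n$.

Several ideas come from other fields. Steep potentials are often approximated by billiards [7]. Ordinary billiards in a polyhedral cone have finitely many reflections [8], though possibly exponentially many [9]. Our examples use oblique reflections. They resemble the self-similar spirals of first-order reflection problems [10] and the finite-time escape of Mather and McGehee [11]. The factor $\pi^{-1}\ln n$ is the asymptotic norm of triangular truncation [12–14], and Oswald [15] found a related logarithmic loss for successive over-relaxation. The use of one common gain is borrowed from funnel control [16].

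Section 2 defines the controllers and margins. Section 3 presents two examples with rigid walls. Section 4 proves (1) for the actual closed loop. Section 5 analyzes the shared damper, and Section 6 concludes.

## 2 Mathematical Background

Let $h_0,\dots,h_{n-1}$ be barrier functions normalized as in [1]. Constraint $i$ is safe when $h_i\ge0$, in danger when $-1<h_i<0$, and catastrophically violated when $h_i\le-1$. We call $y_i=h_i+1$ the *gap*, and consider

$$
\ddot y=a(y,\dot y)+Bu,\qquad B=I-E,\qquad u\in\mathbb R^n,
\tag{2}
$$

on $\Omega=(0,\infty)^n\times\mathbb R^n$. The constant real matrix $E$ is unknown to the controller.

A function on $\Omega$ is *regular* if it is locally Lipschitz and bounded in norm by $C(1+|y|+|\dot y|)$. The drift $a$ and the baseline controller $u_{\rm d}$ are assumed regular throughout. Here $|\cdot|$ is the Euclidean norm, and $C$ denotes a constant that may change between occurrences. We write $x_\pm=\max\{\pm x,0\}$, componentwise for vectors.

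### 2.1 Graceful controllers

The second-order graceful constraint of [1], with $\zeta,\omega>0$, is

$$
\ddot h_i+2\zeta\omega\dot h_i+\omega^2\frac{h_i}{h_i+1}\ge0 .
$$

For the nominal model $E=0$, the input closest to $u_{\rm d}$ that meets all $n$ constraints is

$$
u_i=\max\Big\{u_{{\rm d},i},\ -a_i-2\zeta\omega\dot y_i+\omega^2\Big(\frac1{y_i}-1\Big)\Big\}.
\tag{3}
$$

Our results cover the following larger class.

**Definition 1.** A *stiffening spring* is a locally Lipschitz, nonincreasing function $\phi:(0,\infty)\to[0,\infty)$ that vanishes on $[1,\infty)$ and whose energy $U(x)=\int_x^\infty\phi$ tends to infinity as $x\downarrow0$. A *spring controller* has the form $u_i=\phi_i(y_i)+r_i(y,\dot y)$, where each $\phi_i$ is a stiffening spring and $r$ is regular.

The controller (3) belongs to this class, with $\phi_i(x)=\omega^2(1/x-1)_+$. Indeed, the second entry of the maximum is $\phi_i(y_i)+f_i$ with $f_i$ regular, and $f_i\le u_i-\phi_i(y_i)\le\max\{u_{{\rm d},i},f_i\}$.

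Every spring controller gives a closed loop

$$
\ddot y=B\,\phi(y)+g(y,\dot y),
\tag{4}
$$

where $\phi(y)=(\phi_i(y_i))_i$ and $g=a+Br$ is regular.

### 2.2 Coupling margins

**Definition 2.** A closed loop is *failsafe* if every solution starting in $\Omega$ exists and remains in $\Omega$ for all $t\ge0$. For a fixed drift and controller, the *coupling margins* are

$$
\varepsilon_2=\inf\{\|E\|_2:\text{the loop is not failsafe}\},\qquad
\varepsilon_\infty=\inf\{\|E\|_\infty:\text{the loop is not failsafe}\}.
$$

Here $\|E\|_2$ is the spectral norm and $\|E\|_\infty=\max_i\sum_j|E_{ij}|$.

No controller has a margin above 1. The error $E=I$ removes the input, and a regular drift cannot stop an approach at unit speed from a sufficiently small gap.

## 3 Motivating examples

This section replaces each spring by a rigid wall and omits $g$. Section 4.2 transfers the resulting motions to (4).

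Suppose $E$ has zero diagonal. A *rigid motion* is a continuous piecewise affine curve in $[0,\infty)^n$ that meets one face at a time. Its velocity changes only at these impacts. On the face $y_j=0$, it changes from $v$ to $v-2v_jB_{\cdot j}$, where $B_{\cdot j}$ is column $j$ of $B$. This reverses $v_j$ and passes part of the impulse to the other gaps.

**Definition 3.** Let $E_{ij}=e_{i-j}$, with indices modulo $n$ and $e_0=0$, and put

$$
\chi(x)=x^n+1-2\sum_{l=1}^{n-1}e_l\,x^{n-l}.
$$

We call $E$ *amplifying* if:

1. no negative term of $e_1,\dots,e_{n-1}$ precedes a positive one;
2. $\sum_l e_l<1$;
3. $\chi(x)<0$ for some $x>1$.

Since $\chi(1)>0$ and $\chi(x)\to\infty$ as $x\to\infty$, the polynomial then has roots $1<\mu<\lambda$. Put $q=\mu/\lambda<1$ and $t_k=-q^k$ for $k\in\mathbb Z$. These times increase to $0$.

**Lemma 1.** *If $E$ is amplifying, there is a rigid motion $y^*$ on $(-\infty,0)$ whose only impacts occur at the times $t_k$, on face $k\bmod n$, at speed $\lambda^k$. It satisfies $y^*_{i+1}(qt)=\mu\,y^*_i(t)$.*

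*Proof.* On $[t_0,t_n]$ define

$$
Y(t)=t-t_0-2\sum_{l=1}^{n-1}e_{n-l}\,\lambda^l\,(t-t_l)_+ .
$$

Its first slope is $1$, and its last slope is $\chi(\lambda)-\lambda^n=-\lambda^n$. Clearly $Y(t_0)=0$. Since $\lambda^lt_l=-\mu^l$, we also have $Y(t_n)=\chi(\mu)=0$. By condition 1, the slopes are first nondecreasing and then nonincreasing. They therefore change sign once, so $Y>0$ on $(t_0,t_n)$.

Set $y^*_{k\bmod n}(t)=\mu^kY(q^{-k}t)$ for $t\in[t_k,t_{k+n}]$. At time $t_k$, the velocity of gap $k$ changes from $-\lambda^k$ to $\lambda^k$. For $1\le i<n$, the velocity of gap $k+i$ changes by $-2e_i\lambda^k$. This is the impact law. The scaling identity follows from the definition. ∎

### 3.1 Example #1: a ring

Let $n\ge3$, let $e_1=\rho$, and let all other $e_l$ vanish. Each input then disturbs only the next constraint, and $\|E\|_2=\|E\|_\infty=\rho$.

For $x>0$, the inequality $\chi(x)<0$ reads $2\rho>x+x^{1-n}$. The right side is smallest at $x=(n-1)^{1/n}>1$. Hence $E$ is amplifying whenever

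$$
\rho_n:=\frac n2\,(n-1)^{-1+1/n}<\rho<1 .
\tag{5}
$$

This interval is nonempty. For instance, $\rho_3\approx0.945$ and $\rho_{10}\approx0.692$. The input matrix is strictly diagonally dominant throughout this range.

### 3.2 Example #2: a small skew-symmetric error

For $n\ge13$, put

$$
\ell_n=\ln\frac n\pi,\qquad
\beta_n=\frac{\pi}{2\ell_n-1-\ln(4\ell_n)}>0,\qquad
e_l=\frac{\beta_n}{n}\cot\frac{\pi l}{n}\quad(1\le l<n).
\tag{6}
$$

This $E$ is a skew-symmetric discrete Hilbert transform. The classical identity

$$
\sum_{l=1}^{n-1}\cot\frac{\pi l}{n}\,\sin\frac{2\pi kl}{n}=n-2k\qquad(1\le k<n)
$$

shows that its eigenvalues have moduli $0$ and $\beta_n|1-2k/n|$. Thus $\|E\|_2<\beta_n$.

Conditions 1 and 2 of Definition 3 are immediate. For condition 3, take $\alpha=\ln(4\ell_n)$ and $x=e^{\alpha/n}$. Pairing $l$ with $n-l$ gives

$$
\frac{\chi(x)}{x^n+1}=1-2\sum_{1\le l<n/2}e_l\,F(l/n),\qquad
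F(s)=\frac{\sinh(\alpha/2-\alpha s)}{\cosh(\alpha/2)} .
$$

On $(0,\frac12]$, convexity gives $F(s)\ge\tanh(\alpha/2)-\alpha s$, and we have $s\cot\pi s\le1/\pi$. Moreover,

$$
\frac1n\sum_{1\le l<n/2}\cot\frac{\pi l}{n}\ \ge\ \int_{1/n}^{1/2}\cot\pi s\,ds\ \ge\ \frac{\ell_n}{\pi}.
$$

Since $\tanh(\alpha/2)>1-1/(2\ell_n)$, it follows that

$$
2\sum_{1\le l<n/2}e_lF(l/n)\ \ge\ \frac{\beta_n}{\pi}\big(2\ell_n\tanh(\alpha/2)-\alpha\big)>1 .
$$

So $E$ is amplifying, although $\|E\|_2\to0$ as $n\to\infty$ and $B+B^{\mathsf T}=2I$.

## 4 Coupling margins of graceful safety control

We first prove that errors somewhat smaller than those of Section 3 are harmless. We then show that both examples defeat every spring controller.

### 4.1 Failsafe guarantees

Along a solution of (4), define the delivered impulses and their maximum by

$$
p_i(t)=\int_0^t\phi_i(y_i(s))\,ds,\qquad M(t)=\max_ip_i(t).
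$$

These functions are continuous and nondecreasing. The following lemma allows any number of springs to act simultaneously.

**Lemma 2.** *Suppose a maximal solution of (4) in $\Omega$ is defined on $[0,T)$ with $T<\infty$. Then $M(t)\to\infty$ as $t\to T$. For every $\eta>0$ there is a constant $C$ such that, for all $i$ and all $t<T$,*

$$
\tfrac12p_i(t)^2\le\int_0^t\big((Ep)_i+\eta M\big)\,dp_i+C .
\tag{7}
$$

*Proof.* Integrating (4) and applying Gronwall's inequality gives $|y|+|\dot y|\le C(1+M)$ on $[0,T)$. Hence $d:=\dot y-Bp$, whose derivative is $g$, satisfies

$$
|d(t)|\le|d(s)|+C(T-s)(1+M(t)),\qquad s\le t<T .
\tag{8}
$$

The energy balance of spring $i$ is

$$
\int_0^t\dot y_i\,dp_i=U_i(y_i(0))-U_i(y_i(t)).
\tag{9}
$$

If $M$ were bounded, then $y$, $\dot y$ and every $U_i(y_i)$ would be bounded. The solution would stay in a compact subset of $\Omega$, contradicting maximality. So $M\to\infty$.

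Taking $s$ close to $T$ in (8) now shows that $|d|\le\eta M$ near $T$. Substitute $\dot y_i=p_i-(Ep)_i+d_i$ into (9) and use $U_i\ge0$ to obtain (7). ∎

**Remark.** If $E$ is symmetric, summing (7) gives $\frac12p^{\mathsf T}Bp\le\eta n|p|^2+C$. The loop is then failsafe whenever $\|E\|_2<1$. The loss of margin is due to asymmetry.

**Theorem 1.** *Every spring controller is failsafe if*

$$
\|E\|_\infty<\frac12+\frac{1+\ln n}{2(n+\ln n)} .
$$

*Proof.* Put $\nu=1/(n+\ln n)$ and $\delta_n=(1+\ln n)\nu$, so that $1-\delta_n=(n-1)\nu$. Choose $0<\delta<\delta_n$ with $\rho:=(1+\delta)/2>\|E\|_\infty$. Suppose some maximal solution has $T<\infty$. Lemma 2 gives

$$
\int_0^t(p_i-\rho M)\,dp_i\le C\qquad\text{for all }i\text{ and }t<T.
\tag{10}
$$

Let $L_i=\{M(t):p_i(t)=M(t)\ge1\}$ be the set of levels at which impulse $i$ leads. Since $M$ is continuous and tends to infinity, these sets are closed and cover $[1,\infty)$. Hence some $L=L_i$ satisfies

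$$
\ell(X):=\int_{L\cap[1,X]}\frac{dx}{x}\ \ge\ \frac{\ln X}{n}
\tag{11}
$$

along a sequence $X\to\infty$. Replacing $X$ by $\max(L\cap[1,X])$, we may assume $X\in L$.

For $x\ge0$ let $m(x)=\min(L\cap[x,\infty))$. At some time, $p_i=M=m(x)$. Therefore $M\le m(x)$ when $p_i$ first reaches $x$. Changing variables in (10) gives

$$
\int_0^{X'}(x-\rho\,m(x))\,dx\le C\qquad\text{for every }X'\ge0 .
$$

The weight $m^{-2}$ is positive, nonincreasing and at most $1$. The second mean value theorem therefore yields

$$
\int_0^X\frac{2(x-\rho\,m(x))}{m(x)^2}\,dx\le2C .
\tag{12}
$$

We evaluate (12) piece by piece. The interval $[0,\min L]$ contributes $-\delta$. The set $L$ contributes $(1-\delta)\ell(X)$. Each complementary interval $(bz,z)$, with $0<b<1$, contributes $(1-b)(b-\delta)$. Minimizing over $b$ shows that

$$
b+\nu\ln(1/b)\ge\nu\big(1+\ln(1/\nu)\big)\ge\delta_n>\delta ,
$$

so this last contribution is at least $-\nu\ln(1/b)$.

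By (11), the numbers $\ln(1/b)$ sum to at most $(n-1)\ell(X)$. The left side of (12) is thus at least

$$
-\delta+\big(1-\delta-(n-1)\nu\big)\ell(X)=-\delta+(\delta_n-\delta)\,\ell(X).
$$

This tends to infinity, a contradiction. ∎

**Remark.** An elastic bounce delivers twice the incoming momentum, which explains the limit $1/2$. The small surplus arises because a gap must lose its outward velocity before it can bounce again.

**Theorem 2.** *Every spring controller is failsafe if*

$$
\|E\|_2<\frac{\pi}{2(\ln n+1+\pi)} .
$$

*Proof.* Suppose some maximal solution has $T<\infty$, and fix $t<T$. Let $s_i\in[0,t]$ maximize $(Ep)_i$ on $[0,t]$, and put $z_i=(Ep(s_i))_i$. Summing (7) gives

$$
\tfrac12|p(t)|^2\le|p(t)|\,|z|+\eta n|p(t)|^2+C .
\tag{13}
$$

We bound $z$ by the standard square-root factorization of the triangular matrix of ones; compare [13]. Let $c_k=4^{-k}\binom{2k}{k}$ for $k\ge0$, and $c_k=0$ for $k<0$. These are the Taylor coefficients of $(1-x)^{-1/2}$. Hence $\sum_kc_{i-k}c_{k-l}$ equals $1$ if $l\le i$ and $0$ otherwise. Since $c_k^2\le1/(\pi k)$ for $k\ge1$,

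$$
\Lambda:=\sum_{k=0}^{n-1}c_k^2\le\frac{\ln n+1+\pi}{\pi}.
$$

Relabel the constraints so that $s_0\le\dots\le s_{n-1}$, and put $s_{-1}=0$. For $0\le k,l<n$ define the vectors

$$
\Delta_l=p(s_l)-p(s_{l-1}),\qquad v_k=\sum_lc_{k-l}\Delta_l .
$$

Then $p(s_i)=\sum_kc_{i-k}v_k$. By the Cauchy–Schwarz inequality,

$$
|z|^2\le\Lambda\sum_i\sum_k(Ev_k)_i^2\le\Lambda\|E\|_2^2\sum_k|v_k|^2 .
$$

The entries of $\Delta_l$ are nonnegative. For each coordinate $j$, the triangle inequality therefore gives

$$
\Big(\sum_k(v_k)_j^2\Big)^{1/2}\le\sqrt\Lambda\,\sum_l(\Delta_l)_j\le\sqrt\Lambda\;p_j(t).
$$

Thus $|z|\le\Lambda\|E\|_2|p(t)|$. Divide (13) by $|p(t)|^2$, let $t\to T$, and then let $\eta\to0$. This gives $\Lambda\|E\|_2\ge\frac12$, contrary to the hypothesis. ∎

### 4.2 Loss of the failsafe guarantee

Fix an amplifying $E$, a regular drift and a spring controller. We compare (4) with the motion $y^*$ of Lemma 1, one bounce at a time.

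Let $(Pv)_i=v_{i+1}$ be the cyclic shift. Put $b=B_{\cdot0}$, $Rv=v-2v_0b$ and $G=PR$. Explicitly,

$$
(Gv)_i=v_{i+1}+2e_{i+1}v_0\quad(0\le i\le n-2),\qquad (Gv)_{n-1}=-v_0 .
$$

So $G$ is an invertible companion matrix with characteristic polynomial $\chi$.

Choose $\sigma\in(t_{-1},t_0)$. The interval $J=[\sigma,q\sigma]$ contains only one impact time, namely $t_0$. For a curve $y$, define its $k$-th rescaling and rescaled state by

$$
w^k(\tau)=\mu^{-k}P^ky(q^k\tau),\qquad
\xi_k=\big(w^k(\sigma)-\sigma\,(w^k)'(\sigma),\ (w^k)'(\sigma)\big).
$$

Along a rigid motion $w$, the pair $(w-\tau w',w')$ is constant between impacts. An impact on face $0$ multiplies both entries by $R$, because $Rw=w$ on that face. If this is the only impact of $w^k$ in $J$, then

$$
\xi_{k+1}=A\xi_k,\qquad A=\operatorname{diag}(G/\mu,\ G/\lambda).
$$

All rescalings of $y^*$ coincide, so $y^*$ gives a fixed point $\xi^*$ of $A$. Put $\theta=\max\{q,1/\mu\}<1$.

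**Lemma 3.** *There are a closed ball $\mathcal N$ centered at $\xi^*$ and a constant $C$ such that the following holds for all large $k$. A solution of (4) with $\xi_k\in\mathcal N$ exists on the time interval $q^kJ$, and*

$$
\xi_{k+1}=A\xi_k+\Gamma_k(\xi_k),\qquad|\Gamma_k|\le C\theta^k,
\tag{14}
$$

*where $\Gamma_k$ is continuous on $\mathcal N$. All gaps exceed $1$ at the start of this interval. For $j=k\bmod n$, gap $j$ starts with speed at least $\lambda^k/2$, and $U_j(y_j)\ge\lambda^{2k}/16$ at some time in the interval.*

*Proof.* Choose $\mathcal N$ and $c>0$ so that every rigid motion $\bar w$ starting from $\mathcal N$ has these properties on $J$:

- it has exactly one impact, on face $0$, at a speed $s\in[\frac12,2]$;
- the impact time $\tau^*$ is at distance at least $c$ from the ends of $J$;
- $\bar w_i\ge2c$ for $i\ne0$.

Let $C_0$ bound $|\bar w|+|\bar w'|+4|b|$ for all these motions.

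Write $w=w^k$ and $\delta=\theta^k$, and let $\bar w$ have the same initial data as $w$. Work on the largest initial subinterval $J'$ of $J$ on which the solution exists, $w_i>c$ for $i\ne0$, and $|w|+|w'|<C_0+1$. All $O(\cdot)$ terms below are uniform in $k$ and $\xi_k$.

For large $k$, only spring $j$ acts on $J'$. The rescaled regular term is bounded by

$$
C\mu^{-k}q^{2k}\big(1+\mu^k|w|+\lambda^k|w'|\big)=O(q^k).
$$

Therefore

$$
w''=-V'(w_0)\,b+O(\delta),\qquad V(x)=\lambda^{-2k}U_j(\mu^kx).
\tag{15}
$$

The function $V$ is convex and vanishes on $[\delta,\infty)$, so $-V'\ge V/\delta$. Since $b_0=1$ and $w_0(\sigma)\ge c/2>\delta$, equation (15) gives

$$
(w_0')^2+2V(w_0)=s^2+O(\delta).
\tag{16}
$$

Whenever $|w_0'|\le s/2$, it follows that $V(w_0)\ge s^2/4$ and $w_0''\ge s^2/(8\delta)$. Thus $w_0'$ crosses $[-s/2,s/2]$ at most once. It does so upward, within the layer $w_0\le\delta$, and in time $O(\delta)$. Before the crossing $w_0'<-s/2$, and after it $w_0'>s/2$. The layer is therefore visited during at most one time interval, of length $O(\delta)$.

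By (16), $w_0'=-s+O(\delta)$ before this visit and $w_0'=s+O(\delta)$ after it. In particular, the visit begins at $\tau^*+O(\delta)$. Hence $w_0-\bar w_0=O(\delta)$ on $J'$, and $w_0'-\bar w_0'=O(\delta)$ outside an $O(\delta)$ neighborhood of $\tau^*$.

By (15), $(w-bw_0)''=O(\delta)$, while $\bar w-b\bar w_0$ is affine with the same initial data. The two estimates therefore hold for all coordinates.

These estimates and (16) give $w_i\ge2c-O(\delta)$ for $i\ne0$ and $|w|+|w'|\le C_0+O(\delta)$ on $J'$. For each fixed $k$, (16) also keeps $w_0$ away from zero. Hence $J'=J$ for large $k$.

Evaluating the estimates at $q\sigma$ proves (14), and $\Gamma_k$ is continuous by continuous dependence on initial data. The initial gaps are at least $\mu^kc/2>1$, and gap $j$ has initial speed $\lambda^ks$. When $w_0'=0$, we have $V(w_0)\ge s^2/4\ge1/16$, which is the last claim. ∎

**Theorem 3.** *Let $E$ be amplifying. For every regular drift and every spring controller, (4) has a solution on a finite interval $[0,T)$ such that*

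$$
h_i(0)>0\ \text{ and }\ \liminf_{t\to T}h_i(t)=-1\ \text{ for all }i,\qquad
\limsup_{t\to T}|\dot h(t)|=\infty .
\tag{17}
$$

*In particular, the loop is not failsafe.*

*Proof.* We use the Lyapunov–Perron method. Let $\Pi$ be the spectral projection of $A$ for the eigenvalues of modulus below $1$, and let $\Pi'=I-\Pi$. For $m\ge0$, the norms $\|A^m\Pi\|$ are bounded and the norms $\|A^{-m}\Pi'\|$ grow at most polynomially.

For a sequence $(\xi_k)_{k\ge K}$ in $\mathcal N$, define

$$
(\mathcal T\xi)_k=\xi^*+\sum_{l=K}^{k-1}A^{k-1-l}\,\Pi\,\Gamma_l(\xi_l)-\sum_{l=k}^{\infty}A^{k-1-l}\,\Pi'\,\Gamma_l(\xi_l).
$$

By (14), the series converges uniformly, and both sums are $O(\theta^K)$ uniformly in $k$. For large $K$, the map $\mathcal T$ thus sends $\prod_{k\ge K}\mathcal N$ into itself. This set is convex and compact in the product topology, and $\mathcal T$ is continuous. The Schauder–Tychonoff theorem gives a fixed point.

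The fixed point satisfies (14) for all $k\ge K$. It therefore describes one solution on $[q^K\sigma,0)$. By Lemma 3, the initial gaps exceed $1$, the speed is unbounded, and every $U_i(y_i)$ is unbounded. The last property forces $\liminf y_i=0$. A shift of time gives (17). ∎

**Remark.** The gaps are positive before $T$. The failure is a finite escape: the bounces come arbitrarily close to catastrophe, and the state has no continuous extension to $T$.

For the ring, this failure persists under small changes of the initial state.

**Theorem 4.** *Let $E$ be the ring of Example #1, with $n\ge3$ and $\rho_n<\rho<1$. For every regular drift and every spring controller, (17) holds for a nonempty open set of initial states.*

*Proof.* Here $\chi(x)=x^n-2\rho x^{n-1}+1$. By Descartes' rule, $\mu$ and $\lambda$ are its only positive roots, and both are simple. For $\mu<r<\lambda$ we have $r^n+1<2\rho r^{n-1}$. Rouché's theorem then places $n-1$ roots in $|x|\le\mu$. A root with $|x|=\mu$ satisfies $|x^n+1|=\mu^n+1$. This forces $x^n>0$, then $x^{n-1}>0$, and so $x=\mu$.

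It follows that $A$ has the simple eigenvalue $1/q>1$ and the semisimple eigenvalue $1$. All its other eigenvalues have modulus below $1$.

Let $v$ be the velocity entry of $\xi^*$. Then $Gv=\lambda v$, so $f=(v,0)$ is an eigenvector of $A$ for $1/q$. Let $\psi$ be the corresponding left eigenvector, with $\psi f=1$, and put $Q=I-f\psi$. Then $\psi\xi^*=0$ and $\sup_{m\ge0}\|A^mQ\|<\infty$.

Fix a small $\eta>0$ with $\xi^*+[-3\eta,3\eta]f\subset\operatorname{int}\mathcal N$, and then take $K$ large. Consider any state whose $K$-th rescaled state is within $\theta^K$ of $\xi^*$. Follow its solution for a time $q^Ks$, where $|s|\le2\eta$, and reset the clock to $q^K\sigma$. No spring acts during this short motion, so the new rescaled state is

$$
\xi_K(s)=\xi^*+sf+O(\theta^K).
$$

As long as $|\psi\xi_k|\le3\eta$, induction with (14) gives $\xi_k\in\operatorname{int}\mathcal N$ and

$$
Q(\xi_k-\xi^*)=O(\theta^K),\qquad
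\psi\xi_{k+1}=q^{-1}\psi\xi_k+O(\theta^K),
$$

uniformly in $k$.

Let $S_+$ and $S_-$ be the sets of $s\in[-2\eta,2\eta]$ for which $\psi\xi_k$ first leaves $[-\eta,\eta]$ upward and downward, respectively. They are disjoint and contain $2\eta$ and $-2\eta$, respectively. They are also relatively open, because a value equal to $\pm\eta$ is followed by a strict exit on the same side.

By connectedness, some $s$ lies in neither set. Its sequence stays in $\mathcal N$ forever, so its solution satisfies (17). This solution is a time shift of the solution through the chosen state. ∎

Theorems 1–3 and the two examples now give the main result.

**Corollary 1.** *For every regular drift and every spring controller, including (3),*

$$
\frac12+\frac{1+\ln n}{2(n+\ln n)}\le\varepsilon_\infty\le\rho_n\quad(n\ge3),
$$

$$
\frac{\pi}{2(\ln n+1+\pi)}\le\varepsilon_2\le\min\{\rho_n,\beta_n\}\quad(n\ge13),
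$$

*with $\rho_n$ and $\beta_n$ given by (5) and (6). Consequently (1) holds, uniformly over drifts and spring controllers.*

*Proof.* The bounds have been proved above. To obtain (1), use

$$
2\rho_n=\frac{n}{n-1}\,e^{\ln(n-1)/n}=1+\frac{1+\ln n}{n}+O\!\left(\frac{\ln^2n}{n^2}\right),\qquad
\frac{\pi}{\beta_n}=2\ln n+O(\ln\ln n).\qquad∎
$$

**Remark.** For $n=100$, the bounds give $0.526<\varepsilon_\infty<0.529$. The spectral margin decays slowly: for $n=10^4$ they give $0.117<\varepsilon_2<0.270$.

## 5 Graceful safety control with a shared damper

The loss of margin can be avoided by moving the stiffening from the springs to the dampers. Choose stiffening springs $\phi_j$, and use them only to form the common gain $\kappa(y)=\sum_j\phi_j(y_j)$. Impose

$$
\ddot h_i+2\zeta\omega\dot h_i+\omega^2h_i\ \ge\ \kappa(y)\,(\dot h_i)_-
\tag{18}
$$

on the nominal model. The input closest to $u_{\rm d}$ is

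$$
u_i=\max\big\{u_{{\rm d},i},\ -a_i-2\zeta\omega\dot h_i-\omega^2h_i+\kappa(y)(\dot h_i)_-\big\}.
\tag{19}
$$

This controller needs no bound on $E$. It agrees with the exponential CBF controller when all $h_i\ge0$.

**Theorem 5.** *For every $n$, the controller (19) has $\varepsilon_2=\varepsilon_\infty=1$.*

*Proof.* Let $\|\cdot\|$ be the Euclidean or the maximum norm, and suppose the induced norm of $E$ is $\varepsilon<1$. As after Definition 1, the function $u-\kappa\dot y_-$ is regular. Hence $\ddot y=\kappa B\dot y_-+g$ with $g$ regular.

Put $N=\|\dot y_-\|$. The map $v\mapsto\|v_-\|$ is 1-Lipschitz, and $(\dot y+s\kappa\dot y_-)_-=(1-s\kappa)\dot y_-$ for small $s>0$. The upper right derivative of $N$ therefore satisfies

$$
D^+N\le-(1-\varepsilon)\kappa N+\|g\| .
$$

We also have $\frac{d}{dt}\sum_jU_j(y_j)\le\kappa N$ and $D^+\|\dot y\|\le2\kappa N+\|g\|$. So the function

$$
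W=1+\sum_jU_j(y_j)+\|y\|+\|\dot y\|+\frac{3N}{1-\varepsilon}
$$

satisfies $D^+W\le CW$. Its sublevel sets are compact in $\Omega$, so the loop is failsafe. No margin exceeds 1, as noted in Section 2.2. ∎

**Remark.** For $E=0$ and $\zeta>1$, the constraint (18) implies the exponential CBF inequality [3]. Let $-\gamma$ be either root of $x^2+2\zeta\omega x+\omega^2$. The primary sets $\{h_i\ge0,\ \dot h_i+\gamma h_i\ge0\}$ used in [1] then remain forward invariant. Two applications of the comparison lemma also give $\liminf_{t\to\infty}h_i\ge0$ from every initial state. For $E\ne0$, Theorem 5 concerns the failsafe layer only.

## 6 Conclusion

For constant coupling errors and regular drift, the all-speed guarantee of stiffening springs extends to $n$ constraints of relative degree 2 with asymptotically sharp margins. The row-sum margin tends to $1/2$, and the spectral margin tends to zero like $\pi/(2\ln n)$. Neither limit can be improved by stiffer springs or by feedback terms of linear growth. A shared stiffening damper attains the optimal margin 1.

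Two questions remain open. The exact margins at finite $n$ are not determined here; in particular, we do not know whether $\varepsilon_\infty=\rho_n$. For the skew-symmetric example, we have proved that failing initial states exist, but not that they contain an open set.
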